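\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kt}{\widetilde{\mathcal{K}}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hardy}{\mathbb{H}^2}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\begin{document}
\title[A Painlev\'e II transition in the cost of boundary controls]{A Painlev\'e II transition in the cost of boundary controls for a 1D degenerate parabolic equation with Robin conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The degenerate parabolic equation with Robin conditions studied by Galo-Mendoza and L\'opez-Garc\'ia has a steady state, which is left out of their upper estimates of the cost of null controllability. We compute the cost of driving this state to zero, and show that it agrees with the full cost at the singular endpoint up to a heat trace factor. We then let the Bessel order $\nu$ of the problem tend to infinity. At the singular endpoint the cost has a transition at an explicit time $T_*$. Its profile, in a window of relative width of order $\nu^{-2/3}$, is given by the Hastings--McLeod solution of Painlev\'e II. At the regular endpoint the transition occurs later, at $1.1167\ldots T_*$. The profile is universal: it governs the distance in $L^2(0,T)$ from $1$ to the span of exponentials $e^{-\lambda_kt}$ whenever $0<\lambda_1<\lambda_2<\cdots$, $\sum1/\lambda_k<\infty$, and $\sum(\lambda_1/\lambda_k)^3$ is large.
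\end{abstract}
\maketitle

\section{Introduction and main results}
Throughout, $T>0$, $0\le\alpha<2$, $\beta\in\R$ and $\mu<(1-\alpha-\beta)^2/4$. Put $Q:=(0,1)\times(0,T)$ and
\[
\kappa:=\frac{2-\alpha}{2},\qquad \nu:=\frac1\kappa\sqrt{\frac{(1-\alpha-\beta)^2}{4}-\mu},\qquad a:=\frac{\alpha+\beta-1}{2}-\kappa\nu .
\]
With the Lagrange form $[u,v]:=x^{\alpha+\beta}(uv_x-vu_x)$, we study the system
\begin{equation}\label{left}
\left\{\begin{aligned}
u_t-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\mu x^{\alpha-2}u&=0&&\text{in }Q,\\
[u(\cdot,t),x^{-a}](0)=f(t),\quad au(1,t)+u_x(1,t)&=0&&\text{on }(0,T),\\
u(x,0)&=u_0(x)&&\text{in }(0,1).
\end{aligned}\right.
\end{equation}
Galo-Mendoza and L\'opez-Garc\'ia \cite{GL} proved that every $u_0\in L^2_\beta:=L^2((0,1);x^\beta dx)$ can be driven to zero by some $f\in L^2(0,T)$. The underlying operator has an orthonormal eigenbasis $\{\Phi_k\}_{k\ge0}$ with eigenvalues
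\begin{equation}\label{eig}
\lambda_0=0,\qquad \lambda_k=\kappa^2j_{\nu+1,k}^2,\quad k\ge1,
\end{equation}
where $j_{\nu+1,k}$ are the positive zeros of $J_{\nu+1}$. The zero eigenvalue comes from the particular Robin constant $a$, which makes $\Phi_0=\sqrt{2(\nu+1)\kappa}\,x^{-a}$ a steady state. The upper estimates of the cost in \cite{GL} are stated for data orthogonal to $\Phi_0$, and the lower estimates use the datum $\Phi_1$. We ask what it costs to remove the steady state, and whether this determines the cost of the whole system.

Let $c(u_0)$ be the least $L^2(0,T)$ norm of a null control for \eqref{left}, and set
\[
\K(T):=\sup\{c(u_0):\|u_0\|_{L^2_\beta}=1\},\qquad \K_0(T):=c(\Phi_0).
\]
Our answer uses objects attached to any sequence satisfying
\begin{equation}\label{hyp}
0<\lambda_1<\lambda_2<\cdots,\qquad \sum_{k\ge1}1/\lambda_k<\infty .
\end{equation}
Sums and products run over $k\ge1$ unless otherwise stated. Define
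\[
T_*:=2\sum\lambda_k^{-1},\qquad w:=\Big(2\sum\lambda_k^{-3}\Big)^{1/3},\qquad s:=\frac{T-T_*}{w},
\]
\[
B(z):=\prod\frac{\lambda_k-z}{\lambda_k+z},\qquad h(t):=\frac1{2\pi i}\int_\Gamma e^{tz}B(z)\,dz,\qquad \Delta(t):=\frac{\det(I-H_t)}{\det(I+H_t)},\quad t>0.
\]
Here $\Gamma$ consists of the rays $\arg z=\pm2\pi/3$, oriented upwards, and $H_t$ is the operator on $L^2(0,\infty)$ with kernel $h(t+x+y)$. When $T<T_*$, we define $A>0$ and $\Psi$ by
\[
T=2\sum(\lambda_k^2+A^2)^{-1/2},\qquad \Psi:=\sum\arsinh(A/\lambda_k)-AT/2 .
\]
For the eigenvalues \eqref{eig}, with $I_{\nu+1}$ the modified Bessel function, the Appendix gives
\begin{equation}\label{explicit}
T_*=\frac1{2\kappa^2(\nu+2)},\qquad w=\frac{T_*}{(2(\nu+3)(\nu+4))^{1/3}},\qquad B(z)=\frac{J_{\nu+1}(\sqrt z/\kappa)}{I_{\nu+1}(\sqrt z/\kappa)} .
\end{equation}
Finally, let $q$ be the Hastings--McLeod solution of Painlev\'e II, that is, $q''=sq+2q^3$ and $q\sim\Ai$ at $+\infty$. Set
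\[
G(s):=\int_{-\infty}^s\exp\Big(-2\int_t^\infty q\Big)dt .
\]
This function is positive and increasing, and $G(s)-s\to0$ as $s\to+\infty$.

\begin{theorem}\label{T1}
The costs of system \eqref{left} have the following properties.
\begin{enumerate}
\item \textbf{Cost of the steady state.} $\displaystyle \K_0(T)^{-2}=2(\nu+1)\kappa\int_0^T\Delta(t)^2dt$.
\item \textbf{Reduction to the steady state.} We have
\[
\K_0(T)^2\le\K(T)^2\le\Big(1+\frac1{\nu+1}\sum e^{-\lambda_kT}\Big)\K_0(T)^2 .
\]
In particular $\K(T)/\K_0(T)\to1$ as $\kappa^2(\nu+1)^2T\to\infty$.
\item \textbf{The critical window and beyond.} Fix $s_0\in\R$. As $\nu\to\infty$, uniformly in $\kappa$ and in $s\ge s_0$,
\[
\K(T_*+sw)^2=\frac{2^{1/3}\kappa\,\nu^{2/3}}{G(s)}\big(1+O(\nu^{-2/3})\big).
\]
The same formula holds for $\K_0$.
\item \textbf{Before the window.} If $T<T_*$, then
\[
\K_0(T)^2\ge\frac{Ae^{2\Psi}}{2(\nu+1)\kappa},\qquad Aw\ge\sqrt{2|s|},\qquad \Psi\ge\frac{\sqrt2}{3}|s|^{3/2}.
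\]
Moreover, $\K_0(T)^2\sim Ae^{2\Psi}/((\nu+1)\kappa)$ when $s\to-\infty$, all parameters being free to vary. This equivalent also holds when $T\to0$ with $\alpha,\beta,\mu$ fixed.
\end{enumerate}
\end{theorem}

The second system of \cite{GL} has the same equation, with the boundary conditions
\begin{equation}\label{right}
[u(\cdot,t),x^{-a}](0)=0,\qquad au(1,t)+u_x(1,t)=f(t).
\end{equation}
Let $\Kt(T)$ be its cost on $L^2_\beta$. At this endpoint the steady state does not always dominate.

\begin{theorem}\label{T2}
Set $\displaystyle \W(T):=\frac1{8\kappa T}\exp\Big(\frac1{4\kappa^2T}\Big)I_{\nu+1}\Big(\frac1{4\kappa^2T}\Big)$.
\begin{enumerate}
\item \textbf{Comparison of the endpoints.} The datum $\Phi_0$ has the same null controls in both systems, and $\K(T)\le\Kt(T)$.
\item \textbf{Equivalent of the cost.} Fix $s_0\in\R$. As $\nu\to\infty$, uniformly in $\kappa$ and in $T\ge T_*+s_0w$,
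\[
\Kt(T)^2=(1+o(1))\max\{\K_0(T)^2,\W(T)\}.
\]
\end{enumerate}
\end{theorem}

Thus the two endpoints have different critical times. Let $\rho_*=1.1167\ldots$ be the zero of the decreasing function
\[
\Xi(\rho):=\frac{1+\sqrt{1+4\rho^2}}{2\rho}-\arsinh(2\rho),\qquad\rho>0 .
\]

\begin{corollary}\label{cor}
Fix $\rho>0$, take $T=\rho T_*$, and let $\nu\to\infty$.
\begin{enumerate}
\item If $\rho<1$, then $\Kt^2\ge\K^2\ge\kappa\exp\big(\frac43(1-\rho)^{3/2}\nu\big)$ for large $\nu$.
\item We have $\K^2\sim2^{1/3}\kappa\nu^{2/3}/G(0)$ if $\rho=1$, and $\K^2\sim\kappa/(\rho-1)$ if $\rho>1$.
\item We have $\Kt^2\asymp\kappa\nu^{1/2}e^{\nu\Xi(\rho)}$ if $1\le\rho\le\rho_*$, and $\Kt^2\sim\kappa/(\rho-1)$ if $\rho>\rho_*$.
\end{enumerate}
\end{corollary}

The limit $\nu\to\infty$ covers $\mu\to-\infty$, and also $\alpha\to2^-$ with $\beta$ and $\mu<(1+\beta)^2/4$ fixed. For instance, $\beta=\mu=0$ and $1<\alpha<2$ give the equation $u_t=(x^\alpha u_x)_x$ with a flux control, and $T_*=2/((2-\alpha)(3-\alpha))$. As $\alpha\to2^-$, its cost at time $\rho T_*$ from $x=0$ tends to $0$ if $\rho\ge1$, and to $\infty$ otherwise. From $x=1$ the same alternative holds with $\rho_*$ in place of $1$.

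We do not obtain an equivalent of $\Kt$ before the window, nor of $\K$ when $\kappa^2(\nu+1)^2T$ stays bounded.

The statements on $\K_0$ follow from a theorem that needs neither a gap condition nor Weyl asymptotics.

\begin{theorem}\label{T3}
Assume \eqref{hyp}. Let $D(T)$ be the squared distance in $L^2(0,T)$ from $1$ to the span of $\{e^{-\lambda_kt}\}_{k\ge1}$, and let $\varepsilon:=1/(\lambda_1w)$.
\begin{enumerate}
\item $D(T)=\int_0^T\Delta(t)^2dt$.
\item For each $s_0\in\R$ there are $\varepsilon_0,C>0$, depending only on $s_0$, such that
\[
|D(T_*+sw)-wG(s)|\le C\varepsilon^2we^{-s}\qquad\text{for }\varepsilon\le\varepsilon_0,\ s\ge s_0 .
\]
\item If $T<T_*$, then $Ae^{2\Psi}D(T)\le1$. Uniformly in the sequence and in $T<T_*$,
\[
Ae^{2\Psi}D(T)\to\frac12\qquad\text{as}\qquad N:=\Big(2\sum(1+\lambda_k^2/A^2)^{-3/2}\Big)^{1/3}\to\infty .
\]
\end{enumerate}
\end{theorem}

For a Dirichlet control at $x=1$, Cannarsa, Martinez and Vancostenoble \cite{CMV} showed that the cost grows like $e^{C/((2-\alpha)^2T)}$ as $\alpha\to2^-$, with unspecified constants in the upper and lower bounds. Estimates that keep track of $\mu$ are given in \cite{BHV}. For the heat equation, Lissy \cite{Li} showed that the small time exponential rate of Dard\'e and Ervedoza \cite{DE} is optimal.

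The closest work is that of Koike and Laheurte \cite{KL}, who found the uniform control times in the vanishing viscosity problem of Coron and Guerrero. They observe that the Blaschke product of the spectrum tends to a pure delay, and this is the mechanism behind $T_*$. Their results locate the thresholds but do not describe a critical window. Our profile comes from the next, cubic, term of $\log B$.

Quotients such as $\Delta$ occur in the work of Burnol \cite{Bu} and Suzuki \cite{Su} on de Branges spaces, and Theorem \ref{T3}(1) is a version of their construction. The function $G$ is due to Baik and Rains \cite{BR}: their distribution function is $(F_{\rm GUE}G)'$, where $F_{\rm GUE}$ is the Tracy--Widom distribution. Ferrari and Spohn \cite{FS} gave a resolvent formula for it. The factor $1/2$ in Theorem \ref{T3}(3) has the same origin as in the Szeg\H{o}--Widom asymptotics of orthogonal polynomials on an arc \cite{Wi}.

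Section 2 solves the moment problem in terms of $H_T$. Section 3 contains the proofs of Theorem \ref{T1} and of the asymptotic parts of Theorem \ref{T3}. Section 4 treats Theorem \ref{T2} and Corollary \ref{cor}. The facts we quote on special functions are listed in the Appendix.

\section{Functional setting and the moment problem}
Write $n:=\nu+1$, $j_k:=j_{n,k}$, and $\hat g(z):=\int_\R g(x)e^{-zx}dx$. Functions on an interval are extended by zero. Let $u_0=\sum_{k\ge0}b_k\Phi_k$. The weak solutions constructed in \cite[Section 2]{GL} are characterized by
\[
\langle u(t),\Phi_k\rangle=b_ke^{-\lambda_kt}+o_k\int_0^tf(t')e^{-\lambda_k(t-t')}dt',\qquad k\ge0.
\]
Here $o_k=\lim_{x\to0}x^a\Phi_k(x)$ for \eqref{left}, while for \eqref{right} it is replaced by $\tilde o_k=\Phi_k(1)$. These numbers satisfy
\begin{equation}\label{obs}
o_0=\tilde o_0=\sqrt{2n\kappa},\qquad o_k=\frac{\sqrt{2\kappa}\,(j_k/2)^\nu}{\Gamma(\nu+1)|J_\nu(j_k)|},\qquad|\tilde o_k|=\sqrt{2\kappa},\quad k\ge1 .
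\end{equation}
After replacing $f(t)$ by $-f(T-t)$, the null controls are the solutions in $L^2(0,T)$ of the Fattorini--Russell moment problem \cite{FR}
\begin{equation}\label{mom}
\hat f(\lambda_k)=b_ke^{-\lambda_kT}/o_k,\qquad k\ge0 .
\end{equation}
Allowing complex $f$ does not change the least norm. In particular,
\begin{equation}\label{K0}
D(T)=\max\{|\hat f(0)|^2:\|f\|_{L^2(0,T)}\le1,\ \hat f(\lambda_k)=0\text{ for }k\ge1\},\qquad \K_0^{-2}=2n\kappa D(T).
\end{equation}

\subsection{A Hankel operator}
In the rest of this section only \eqref{hyp} is assumed. Let $L^2_+:=L^2(0,\infty)$ and $L^2_-:=L^2(-\infty,0)$, and let $P$ be the projection of $L^2(\R)$ onto $L^2_+$. The transforms of $L^2_+$ form the Hardy space $\Hardy$ of the right half-plane. For $T\ge0$ put $\Theta_T(z):=e^{Tz}B(z)$, and define an operator $U_T$ on $L^2(\R)$ and a function $r_T\in L^2(\R)$ by
\[
\widehat{U_Tg}(z)=\Theta_T(z)\hat g(-z),\qquad \hat r_T(z)=\frac{\Theta_T(z)-1}{z},\qquad z\in i\R .
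\]
Since $|\Theta_T|=1$ on $i\R$ and $\Theta_T(z)\Theta_T(-z)=1$, the operator $U_T$ is a self-adjoint unitary involution, and $U_Tr_T=r_T$.

\begin{lemma}\label{kernel}
The function $h$ is real and smooth on $(0,\infty)$, and it decays exponentially at infinity with all its derivatives. For $T>0$ we have $H_T=PU_T|_{L^2_+}$ and $\|H_T\|<1$, and $T\mapsto H_T$ is $C^1$ in trace norm. Moreover,
\begin{equation}\label{r}
r_T(x)=-\int_{T+x}^\infty h\quad(x>0),\qquad \|r_T\|^2=T-T_*+2\int_0^\infty xh(T+x)\,dx .
\end{equation}
\end{lemma}
\begin{proof}
In the sectors $\pi/2\le|\arg z|\le2\pi/3$ we have $|\lambda+z|^2\ge(\lambda^2+|z|^2)/2$ for $\lambda>0$. Therefore
\[
\log|B(z)|=\frac12\sum\log\Big(1+\frac{4\lambda_k|\Re z|}{|\lambda_k+z|^2}\Big)\le4|\Re z|\sum\frac{\lambda_k}{\lambda_k^2+|z|^2}.
\]
The last sum tends to $0$ as $z\to\infty$, so $|\Theta_T(z)|\le e^{-T|\Re z|/2}$ for large $z$ in these sectors. For $0<\delta<\lambda_1$, let $\Gamma_\delta$ be obtained from $\Gamma$ by replacing the part in $\Re z>-\delta$ with a vertical segment. Integrating over $\Gamma_\delta$ gives the claims on $h$.

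For real $v_1,v_2\in C_c^\infty(0,\infty)$, Plancherel's formula gives
\[
\langle U_Tv_1,v_2\rangle=\frac1{2\pi i}\int_{i\R}\Theta_T(z)\hat v_1(-z)\hat v_2(-z)\,dz,\qquad -\langle r_T,v_1'\rangle=\frac1{2\pi i}\int_{i\R}\Theta_T(z)\hat v_1(-z)\,dz .
\]
Both contours can be moved to $\Gamma_\delta$. Hence $PU_T|_{L^2_+}=H_T$, and $r_T'=h(T+\cdot)$ on $(0,\infty)$, which proves the first formula in \eqref{r}. The kernel $e^{z(x+y)}$ has trace norm $1/(2|\Re z|)$, so the integral over $\Gamma_\delta$ also gives the claim on trace norms.

If $\|H_T\|=1$, compactness gives $v\ne0$ in $L^2_+$ with $H_Tv=\pm v$, and then $U_Tv=\pm v$. For $x>-T/2$ we have $U_Tv(x)=(H_{T/2}v)(x+T/2)$, which is real analytic by the contour formula. It vanishes on $(-T/2,0)$, so $v=0$, a contradiction.

Finally, $\|r_T\|^2=\frac1{2\pi i}\int_{i\R}(\Theta_T(z)+\Theta_T(-z)-2)z^{-2}dz$. Indent the path to the left of $0$ and change $z$ to $-z$ in the middle term. The residue theorem gives $\|r_T\|^2=\Theta_T'(0)+\frac1{\pi i}\int_{\Gamma_\delta}\Theta_T(z)z^{-2}dz$. To conclude, use $\Theta_T'(0)=T-T_*$ and $z^{-2}=\int_0^\infty xe^{zx}dx$.
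\end{proof}

The next lemma will be applied both to $h$ and to the Airy function.

\begin{lemma}\label{deriv}
Let $h$ be any real smooth function on an interval $(t_0,\infty)$ that decays exponentially at $+\infty$ with all its derivatives. Suppose that the operators $H_t$ with kernels $h(t+x+y)$ on $L^2_+$ have norm less than $1$. On $[0,\infty)$ put $h_t:=h(t+\cdot)$, $r_t(x):=-\int_{t+x}^\infty h$ and $\chi_t:=(I+H_t)^{-1}r_t$. Set
\[
\mathcal D_h(t):=t+2\int_0^\infty xh_t\,dx-2\int_0^\infty\chi_tr_t\,dx,\qquad q_h(t):=\big((I-H_t^2)^{-1}h_t\big)(0).
\]
Then $\mathcal D_h'(t)=\exp\big(-2\int_t^\infty q_h\big)$.
\end{lemma}
\begin{proof}
We drop the index $t$ from $H,r,\chi$, and use a dot for $\partial_t$ and a prime for $\partial_x$. The function $\chi=r-H\chi$ is smooth and decays exponentially with its derivatives. We have $\dot r=r'=h_t$. For bounded smooth $v$ with bounded derivative,
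\[
\dot Hv=(Hv)'=-v(0)h_t-Hv' .
\]
In particular $\dot H\chi=h_t-\chi'$. Also $\langle h_t,\chi\rangle=(H\chi)(0)=r(0)-\chi(0)$. Hence
\[
\frac d{dt}\langle\chi,r\rangle=2\langle\chi,h_t\rangle-\langle\dot H\chi,\chi\rangle=r(0)-\chi(0)-\tfrac12\chi(0)^2 .
\]
Since $\frac d{dt}\int_0^\infty xh_t\,dx=r(0)$, the derivative of $\mathcal D_h$ is $\phi(0)^2$, where $\phi:=1+\chi$.

Now $H1=-r$, so $\phi+H\phi=1$. Differentiating in $x$ gives $(I-H)\phi'=\phi(0)h_t$. Differentiating in $t$ gives $(I+H)\dot\phi=\phi'$. Thus $\dot\phi(0)=q_h\phi(0)$, and $\phi(0)\to1$ as $t\to\infty$.
\end{proof}

For $h=\Ai$ we have $q_h=q$ by the Appendix. Both $\mathcal D_{\Ai}(s)-s$ and $G(s)-s$ tend to $0$ at $+\infty$, so
\begin{equation}\label{DG}
\mathcal D_{\Ai}=G .
\end{equation}

\subsection{Controls of least norm}
Let $\NN:=\{g\in L^2(\R):Pg=PU_Tg=0\}$. This space is orthogonal to $L^2_+$ and to $U_TL^2_+$. If $U_Tv=v$, the orthogonal projection of $v$ onto $\NN$ is
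\begin{equation}\label{proj}
\Pi v=v-(I+U_T)(I+H_T)^{-1}Pv .
\end{equation}
Indeed, the right side is fixed by $U_T$, is annihilated by $P$, and differs from $v$ by an element of $\NN^\perp$. Put $e_k(x):=e^{-\lambda_kx}\mathbf 1_{x>0}$, $c_k:=-1/B'(\lambda_k)$, and $\chi_T:=(I+H_T)^{-1}Pr_T$.

\begin{proposition}\label{least}
We have $D(T)=\mathcal D_h(T)-T_*>0$. Let $(m_k)_{k\ge0}$ be real numbers with $\sum|m_kc_k|\lambda_k^{-1/2}<\infty$, and let $p:=\sum m_kc_ke_k$. The least value of $\|f\|^2$ among the $f\in L^2(0,T)$ with $\hat f(0)=m_0$ and $\hat f(\lambda_k)=m_k$, $k\ge1$, is
\begin{equation}\label{min}
\langle(I-H_T^2)^{-1}p,p\rangle+\frac1{D(T)}\Big(m_0-\int_0^\infty(1+\chi_T)p\,dx\Big)^2 .
\end{equation}
\end{proposition}
\begin{proof}
The series for $p$ converges in $L^1\cap L^2$. The transform of $U_0(c_ke_k)$ is $c_kB(z)/(\lambda_k-z)$. It lies in $\Hardy$ and equals $\delta_{kl}$ at $\lambda_l$. The elements of $\Hardy$ that vanish at every $\lambda_k$ form $B\Hardy$, the transform of $U_0L^2_-$. So a function $f\in L^2(\R)$ lies in $L^2_+$ and has the moments $m_k$, $k\ge1$, exactly when $PU_0f=p$.

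Put $g:=f(\cdot+T)$, so that $U_Tg=U_0f$. Then $f$ lies in $L^2(0,T)$ and has those moments exactly when
\begin{equation}\label{constr}
Pg=0,\qquad PU_Tg=p .
\end{equation}
Taking transforms, we see that $r_0\in L^2_+$, $\langle e_k,r_0\rangle=-1/\lambda_k$, and $r_T(\cdot-T)=r_0+\mathbf 1_{(0,T)}$. Hence $\langle f,r_0\rangle=\langle U_0f,r_0\rangle=\langle p,r_0\rangle=-\int p$, and
\begin{equation}\label{zero}
\hat f(0)=\langle g,r_T\rangle+\int_0^\infty p\,dx .
\end{equation}
For $p=0$, formulas \eqref{K0}, \eqref{proj} and \eqref{r} give
\[
D(T)=\|\Pi r_T\|^2=\|r_T\|^2-2\langle\chi_T,r_T\rangle=\mathcal D_h(T)-T_* .
\]
This function is nonnegative and, by Lemma \ref{deriv}, strictly increasing. So it is positive.

For general $p$, the function $g_p:=(U_T-H_T)(I-H_T^2)^{-1}p$ solves \eqref{constr} and is orthogonal to $\NN$. It satisfies $\|g_p\|^2=\langle(I-H_T^2)^{-1}p,p\rangle$ and $\langle g_p,r_T\rangle=\langle p,\chi_T\rangle$. The other solutions are $g_p+g_1$ with $g_1\in\NN$. By \eqref{zero}, the remaining condition reads $\langle g_1,\Pi r_T\rangle=m_0-\int(1+\chi_T)p$. Minimizing $\|g_1\|$ gives \eqref{min}.
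\end{proof}

\begin{proof}[Proof of Theorems \ref{T3}(1) and \ref{T1}(1)]
The operator $H_t(I-H_t^2)^{-1}$ has a smooth symmetric kernel $R(x,y)$, which decays exponentially and satisfies $R(0,0)=q_h(t)$. The kernel of $\dot H_t(I-H_t^2)^{-1}$ is $\partial_xR$, so
\[
(\log\Delta)'=-2\operatorname{tr}\big(\dot H_t(I-H_t^2)^{-1}\big)=-\int_0^\infty\frac d{dx}R(x,x)\,dx=q_h .
\]
As $\Delta(t)\to1$ at infinity, Lemma \ref{deriv} gives $D'=\Delta^2$. We conclude with $0\le D(T)\le T$ and \eqref{K0}.
\end{proof}

\section{Control at the left endpoint}
\subsection{Reduction to the steady state}
Under \eqref{hyp}, the entire function $E(z):=\prod(1-z/\lambda_k)$ has exponential type zero. Let $\MM$ be the space of entire functions $M$ of exponential type at most $T/2$ with
\[
\|M\|_E^2:=\frac1{2\pi}\int_\R|E(i\xi)M(i\xi)|^2d\xi<\infty .
\]
Multiplication by a nonzero function of type zero does not change the type of an entire function \cite[Chapter I, \S9]{Le}. By the Paley--Wiener theorem, the relation
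\begin{equation}\label{PW}
\hat f(z)=e^{-Tz/2}E(z)M(z)
\end{equation}
identifies $\MM$ isometrically with the $f\in L^2(0,T)$ such that $\hat f(\lambda_k)=0$ for $k\ge1$. By \eqref{constr}, these are the $f$ with $f(\cdot+T)\in\NN$. Thus $1/D(T)$ is the minimum of $\|M\|_E^2$ under the condition $M(0)=1$.

\begin{lemma}\label{even}
The minimizer $M$ is even, and $M(x)\ge1$ for real $x$.
\end{lemma}
\begin{proof}
It is even because it is unique and $|E(i\xi)|$ is even. Suppose that $M(z_0)=0$ with $\Re z_0\ne0$. Then $z_0zM(z)/(z-z_0)$ lies in $\MM$ and vanishes at $0$, so it is orthogonal to $M$:
\[
\int_\R|E(i\xi)M(i\xi)|^2\Big(\frac1{z_0}-\frac1{i\xi}\Big)^{-1}d\xi=0 .
\]
This is impossible, since the real part of the last factor has the sign of $\Re z_0$. So all zeros of $M$ are imaginary, and Hadamard's theorem gives $M(z)=\prod_l(1+z^2/\xi_l^2)$ with real $\xi_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(2)]
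Let $\psi_0$ correspond to the minimizer through \eqref{PW}, and define $\psi_k\in L^2(0,T)$ by
\[
\hat\psi_k(z):=\frac{z\,\hat\psi_0(z)}{\lambda_k\hat\psi_0'(\lambda_k)(z-\lambda_k)},\qquad k\ge1 .
\]
Then $\hat\psi_k(\lambda_l)=\delta_{kl}$ for $k,l\ge0$. Since $|z|\le|z-\lambda_k|$ on $i\R$, Lemma \ref{even} gives
\[
\|\psi_k\|\le\frac{e^{\lambda_kT/2}}{\lambda_k|E'(\lambda_k)|}\|\psi_0\| .
\]
By \eqref{product} and $J_n'(j_k)=J_\nu(j_k)$, we have $\lambda_kE'(\lambda_k)=\Gamma(n+1)(2/j_k)^\nu J_\nu(j_k)$. So $o_k\lambda_k|E'(\lambda_k)|=n\sqrt{2\kappa}$ for every $k\ge1$, an identity already noted in \cite{GL}. The function $f=\sum_{k\ge0}b_ke^{-\lambda_kT}\psi_k/o_k$ solves \eqref{mom}, and the Cauchy--Schwarz inequality gives
\[
\|f\|^2\le\frac{\|u_0\|^2}{D(T)}\Big(\frac1{2n\kappa}+\frac1{2n^2\kappa}\sum e^{-\lambda_kT}\Big).
\]
This is the upper bound; the lower bound holds by definition. Finally, $j_k\ge n+(k-1)\pi$ gives $j_k^2\ge n^2+2\pi n(k-1)$. With $X:=\kappa^2n^2T$ it follows that
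\begin{equation}\label{trace}
\frac1n\sum e^{-\lambda_kT}\le e^{-X}\Big(1+\frac1{2\pi X}\Big),
\end{equation}
which tends to $0$ as $X\to\infty$.
\end{proof}

\subsection{The cost in the critical window}
Again assume only \eqref{hyp}. The function $\Theta:=\Theta_{T_*}$ satisfies $\Theta(0)=1$ and
\begin{equation}\label{logder}
\frac{\Theta'(z)}{\Theta(z)}=-z^2\sum\frac{2\lambda_k^{-3}}{1-z^2/\lambda_k^2}.
\end{equation}

\begin{lemma}\label{airy}
For each $s_0\in\R$ there are $\varepsilon_0,C>0$ such that, if $\varepsilon\le\varepsilon_0$, then
\begin{equation}\label{hAi}
|w\,h(T_*+wx)-\Ai(x)|\le C\varepsilon^2e^{-x},\qquad x\ge s_0 .
\end{equation}
For $s\ge s_0$ the estimate of Theorem \ref{T3}(2) holds, and
\begin{equation}\label{bounds}
\|(I\pm H_T)^{-1}\|\le C,\qquad\|\chi_T\|_\infty\le C,\qquad\int_T^\infty h^2\le\frac Cw,\qquad D(T)\ge\frac wC .
\end{equation}
\end{lemma}
\begin{proof}
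Since $T_*\ge\lambda_1^2w^3=w/\varepsilon^2$, the time $T_*+s_0w$ is positive for small $\varepsilon$. Rescaling time, we may assume $w=1$. Then $\lambda_1=1/\varepsilon$ and $\sum2\lambda_k^{-3}=1$. For $x\ge0$,
\[
\Re\frac1{1-xe^{\pm4\pi i/3}}=\frac{1+x/2}{1+x+x^2}\ge\frac1{2(1+x)},\qquad|1-xe^{\pm4\pi i/3}|\ge1 .
\]
On the rays $z=ye^{\pm2\pi i/3}$, $y\ge0$, formula \eqref{logder} therefore gives
\[
\frac d{dy}\log|\Theta(z)|\le-\frac{y^2}{2(1+\varepsilon^2y^2)}\le-\frac14\min\{y^2,\varepsilon^{-2}\}.
\]
If $\varepsilon\le1/4$, it also gives $|\Theta'/\Theta+z^2|\le2\varepsilon^2|z|^4$ on the rays and on the disc $|z|\le2$. Thus $|\log\Theta(z)+z^3/3|\le\varepsilon^2|z|^5$ there.

Let $L:=|s_0|+1$ and assume also $\varepsilon^{-2}\ge4L$. Then both $|\Theta(z)|$ and $|e^{-z^3/3}|$ are at most $Ce^{-L|z|}$ on $\Gamma_1$. Using $|e^{z_1}-e^{z_2}|\le|z_1-z_2|\max\{|e^{z_1}|,|e^{z_2}|\}$, we get
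\[
|\Theta(z)-e^{-z^3/3}|\le C\varepsilon^2|z|^5e^{-L|z|},\qquad z\in\Gamma_1 .
\]
On $\Gamma_1$ we have $|e^{xz}|\le e^{s_0-x}e^{|s_0||z|}$ for $x\ge s_0$. Since $\Ai(x)=\frac1{2\pi i}\int_{\Gamma_1}e^{xz-z^3/3}dz$, this proves \eqref{hAi}.

Let $\mathsf H_s$ be the operator with kernel $\Ai(s+x+y)$. By \eqref{hAi}, $\|H_T-\mathsf H_s\|\le C\varepsilon^2e^{-s}$. Also $\|\mathsf H_s\|\le\|\mathsf H_{s_0}\|<1$, because $\mathsf H_s$ is a translate of a compression of $\mathsf H_{s_0}$. For small $\varepsilon$, the operators $(I\pm H_T)^{-1}$ are thus uniformly bounded and within $C\varepsilon^2e^{-s}$ of $(I\pm\mathsf H_s)^{-1}$. By \eqref{hAi}, the function $Pr_T\in L^2_+$ and the number $\int_0^\infty xh(T+x)dx$ are within $C\varepsilon^2e^{-s}$ of their Airy analogues. Comparing $D(T)=\mathcal D_h(T)-T_*$ with \eqref{DG} term by term gives $|D(T)-G(s)|\le C\varepsilon^2e^{-s}$.

The remaining bounds follow from \eqref{hAi}, from $\chi_T=Pr_T-H_T\chi_T$, and from $G(s)\ge G(s_0)>0$.
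\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(3)]
By \eqref{explicit} and $j_1>n$, we have $\varepsilon=O(\nu^{-1/3})$. So $D(T)=wG(s)(1+O(\nu^{-2/3}))$. Moreover, $(2n\kappa w)^{-1}=2^{1/3}\kappa\nu^{2/3}(1+O(1/\nu))$. The formula for $\K_0$ follows from \eqref{K0}. For large $\nu$ we have $T\ge T_*/2$, so \eqref{trace} is exponentially small in $\nu$ and the formula also holds for $\K$.
\end{proof}

\subsection{The cost before the critical window}
Assume \eqref{hyp} and $T<T_*$. The idea is that $T$ is exactly the critical time of the sequence $(\lambda_k^2+A^2)^{1/2}$, to which Lemma \ref{airy} can be applied.

The quantities $AD(T)$, $\Psi$ and $N$ do not change when time is rescaled, so we take $A=1$. Put $\lambda_k^\sharp:=(\lambda_k^2+1)^{1/2}$. Objects attached to this sequence, at time $T$ unless another time is shown, carry the sign $\sharp$. Then $T_*^\sharp=T$, $w^\sharp=N$ and $\varepsilon^\sharp\le1/N$. For functions on $i\R$ we use the Hilbert norm
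\[
\|Z\|_\omega^2:=\frac1{2\pi}\int_\R|Z(iy)|^2\frac{|y|\,dy}{\sqrt{1+y^2}} .
\]

\begin{lemma}\label{shift}
There is a bijection $M\mapsto g$ from the even elements of $\MM$ onto $\{g\in\NN^\sharp:U^\sharp g=g\}$ such that $Z(\zeta):=\hat g(-\zeta)$ satisfies
\begin{equation}\label{iso}
|M(0)|^2=e^{-2\Psi}|Z(1)|^2,\qquad\|M\|_E^2=\|Z\|_\omega^2+\frac1\pi\int_0^1\Theta^\sharp(x)|Z(x)|^2\frac{x\,dx}{\sqrt{1-x^2}} .
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta^2=z^2+1$. The relation $M^\sharp(\zeta)=M(z)$ is a bijection of the set of even entire functions of type at most $T/2$ onto itself. With $c:=\prod\lambda_k^\sharp/\lambda_k$ we have $E(z)E(-z)=c^2E^\sharp(\zeta)E^\sharp(-\zeta)$. Put
\[
Z(\zeta):=c\,e^{-T\zeta/2}E^\sharp(-\zeta)M^\sharp(\zeta).
\]
Take $z=i\xi$, so that $|E(z)|^2=E(z)E(-z)$. If $|\xi|>1$, then $\zeta$ is imaginary and $|E(z)M(z)|^2=|Z(\zeta)|^2$. If $|\xi|<1$, we may take $\zeta\in(0,1]$, and $|E(z)M(z)|^2=\Theta^\sharp(\zeta)|Z(\zeta)|^2$. Moreover,
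\[
\Theta^\sharp(1)=e^T\prod\frac{\lambda_k^\sharp-1}{\lambda_k^\sharp+1}=e^{-2\Psi}.
\]
A change of variables now gives \eqref{iso}, with infinite values allowed. In particular, $M\in\MM$ exactly when $M^\sharp\in\MM^\sharp$.

By \eqref{PW}, the formula $\hat g(\zeta)=c\,e^{T\zeta/2}E^\sharp(\zeta)M^\sharp(\zeta)$ maps $\MM^\sharp$ bijectively onto $\NN^\sharp$. Under this map, $U^\sharp$ corresponds to $M^\sharp(\zeta)\mapsto M^\sharp(-\zeta)$. For even $M^\sharp$ we have $\hat g(-\zeta)=Z(\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(3)]
Let $K(\zeta):=\sqrt2\,\zeta^{-1/2}(1+\zeta)^{-1/2}$, so that $K(1)=\|K\|_\omega=1$. For $Z\in\Hardy$, Cauchy's formula applied to $(\zeta/(1+\zeta))^{1/2}Z(\zeta)$ gives
\begin{equation}\label{repr}
Z(1)=\langle Z,K\rangle_\omega .
\end{equation}
The function $Z$ of Lemma \ref{shift} lies in $\Hardy$, because $g\in L^2_-$. So $|M(0)|^2\le e^{-2\Psi}\|M\|_E^2$ for even $M$, and Lemma \ref{even} gives $D(T)\le e^{-2\Psi}$.

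Now take any sequence of data along which $N\to\infty$. Write $\Theta^\sharp(iy)=e^{i\vartheta(y)}$. By \eqref{logder}, $\vartheta'(y)$ increases with $|y|$ and is at least $N^3y^2/(1+y^2)$. By van der Corput's lemma, the integral of $e^{i\vartheta}$ over any compact interval not containing $0$ tends to zero. Hence
\begin{equation}\label{weak}
\Theta^\sharp\to0\quad\text{weakly-$*$ in }L^\infty(i\R).
\end{equation}
The operator $VZ(\zeta):=Z(-\zeta)/\Theta^\sharp(\zeta)$ is a unitary involution for $\|\cdot\|_\omega$. By \eqref{weak}, it tends to $0$ in the weak operator topology.

\emph{Upper limit.} The condition $U^\sharp g=g$ means $VZ=Z$. So \eqref{repr} gives
\[
|Z(1)|^2=\big|\langle Z,\tfrac12(K+VK)\rangle_\omega\big|^2\le\big(\tfrac12+o(1)\big)\|Z\|_\omega^2,
\]
and $\limsup e^{2\Psi}D(T)\le1/2$.

\emph{Lower limit.} We first show that $\|PU^\sharp v\|\to0$ for each fixed $v\in L^2_-$. By density we may assume that $v$ has compact support, which lies in $[-N,0]$ for large $N$. Then $PU^\sharp v=H^\sharp_{T-N}(v(\cdot-N))$. By Minkowski's inequality and \eqref{bounds} with $s_0=-1$, its norm is at most $CN^{-1/2}\|v\|_{L^1}$.

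Fix $\delta>0$. The function $K_\delta:=K(\cdot+\delta)$ lies in $\Hardy$, so $K_\delta(\zeta)=\hat v(-\zeta)$ for some $v\in L^2_-$. Take $g:=\Pi^\sharp(v+U^\sharp v)$. By \eqref{proj} and \eqref{bounds}, $U^\sharp g=g$ and $g=v+U^\sharp v+o(1)$ in $L^2(\R)$. That is, $Z=K_\delta+VK_\delta+o(1)$ in $L^2(i\R)$. Using \eqref{repr}, and $|K_\delta|\le|K|$ on $i\R$, we obtain
\[
Z(1)\to K_\delta(1),\qquad\|Z\|_\omega^2\to2\|K_\delta\|_\omega^2\le2 .
\]
For $0<x\le1$ we have $x|Z(x)|^2\le\|g\|^2/2$, and \eqref{logder} gives $\Theta^\sharp(x)\le e^{-N^3x^3/3}$. So the last integral in \eqref{iso} tends to $0$. Therefore $\liminf e^{2\Psi}D(T)\ge K(1+\delta)^2/2$, and we let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(4)]
We return to the original time scale. The first inequality follows from \eqref{K0} and Theorem \ref{T3}(3). The bound $\lambda^{-1}-(\lambda^2+A^2)^{-1/2}\le A^2/(2\lambda^3)$ gives $T_*-T\le A^2w^3/2$, that is, $Aw\ge\sqrt{2|s|}$. By concavity and $\arsinh x\ge x-x^3/6$,
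\[
\Psi=\max_{y\ge0}\Big(\sum\arsinh\frac y{\lambda_k}-\frac{yT}2\Big)\ge\max_{y\ge0}\Big(\frac{|s|wy}2-\frac{w^3y^3}{12}\Big)=\frac{\sqrt2}3|s|^{3/2}.
\]
It remains to check that $N\to\infty$ in both regimes. Since $1+\lambda_k^2/A^2\le2\lambda_k^2/\min\{A,\lambda_1\}^2$, we have $\sqrt2N\ge\min\{Aw,1/\varepsilon\}$. If $s\to-\infty$, then $|s|<T_*/w$ and \eqref{explicit} force $\nu\to\infty$. So $\varepsilon\to0$ and $N\to\infty$. If $T\to0$ with fixed parameters, then $A\to\infty$, and $N\to\infty$ by monotone convergence.
\end{proof}

\section{Control at the right endpoint}
\subsection{Comparison of the endpoints}
We have $o_0=\tilde o_0$, so $\Phi_0$ leads to the same moment problem in both systems. The inequality $|J_\nu(x)|\le(x/2)^\nu/\Gamma(\nu+1)$ and \eqref{obs} give $|\tilde o_k|\le o_k$. The left moment problem with coefficients $b_k$ is the right moment problem with coefficients $b_k\tilde o_k/o_k$, whose $\ell^2$ norm is not larger. This proves Theorem \ref{T2}(1).

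\subsection{Equivalent of the cost}
We prove Theorem \ref{T2}(2). Constants depend only on $s_0$. Put
\[
\gamma_k:=\frac{c_ke^{-\lambda_kT}}{\tilde o_k},\qquad\sigma_k:=\frac{\gamma_k^2}{2\lambda_k},\qquad S:=\sum\sigma_k .
\]
By \eqref{explicit}, $B'(\lambda_k)=J_n'(j_k)/(2\kappa^2j_kI_n(j_k))$. Therefore
\begin{equation}\label{sigma}
\sigma_k=\frac\kappa2\,d_kF(j_k),\qquad d_k:=\frac2{j_kJ_n'(j_k)^2},\qquad F(x):=xI_n(x)^2e^{-2\kappa^2Tx^2}.
\end{equation}
By \eqref{weights}, $d_k\le j_k$, so $S$ is finite. By \eqref{weber}, $\W(T)=\frac\kappa2\int_0^\infty F$.

\emph{Step 1: the steady state decouples.} Let $\|u_0\|=1$. Proposition \ref{least} applies with $m_0=b_0/\tilde o_0$ and $p=\sum b_k\gamma_ke_k$. By the Cauchy--Schwarz inequality, $\|p\|_{L^1}^2\le2S/\lambda_1=2\varepsilon wS$. Then \eqref{bounds} gives
\[
\|H_Tp\|^2\le\|p\|_{L^1}^2\int_T^\infty h^2\le C\varepsilon S,\qquad\frac1{D(T)}\Big(\int_0^\infty(1+\chi_T)p\,dx\Big)^2\le C\varepsilon S .
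\]
The first term of \eqref{min} equals $\|p\|^2+\langle(I-H_T^2)^{-1}H_Tp,H_Tp\rangle$. So the least norm of a null control is $(\|p\|^2+b_0^2\K_0^2)^{1/2}+O(\sqrt{\varepsilon S})$. Taking the supremum over $u_0$, we find
\begin{equation}\label{dec}
\Kt=\max\{\K_0,\sqrt{S'}\}+O(\sqrt{\varepsilon S}),\qquad S':=\sup\Big\{\|p\|^2:\sum b_k^2=1\Big\}.
\end{equation}
The choice $b_k=\operatorname{sgn}(\gamma_k)\sqrt{\sigma_k/S}$ and the Cauchy--Schwarz inequality show that
\begin{equation}\label{Sprime}
\frac1S\sum_{k,l\ge1}\sigma_k\sigma_l\frac{2\sqrt{\lambda_k\lambda_l}}{\lambda_k+\lambda_l}\le S'\le S .
\end{equation}
Let $\tau:=2n\kappa^2T$. For large $\nu$, the condition $s\ge s_0$ implies $\tau\ge9/10$.

\emph{Step 2: the range $9/10\le\tau\le6/5$.} By \eqref{debye}, uniformly in $y>0$,
\[
F(ny)=\frac{y\,e^{n\varphi(y)}}{2\pi\sqrt{1+y^2}}\big(1+O(1/n)\big),\qquad\varphi(y):=2\eta(y)-\tau y^2 .
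\]
Since $\eta'(y)=\sqrt{1+y^2}/y$ decreases, $\varphi''\le-2\tau$. The maximum of $\varphi$ is attained at the root $y_\tau$ of $\sqrt{1+y^2}=\tau y^2$, and $1.1\le y_\tau\le1.4$. Consequently,
\[
F(x)\le CF(ny_\tau)e^{-\tau(x-ny_\tau)^2/n},\qquad\int_0^\infty F\ge F(ny_\tau)/C .
\]
Let $\Omega:=\{x:|x-ny_\tau|\le n^{2/3}\}$. Recall that $d_k\le j_k$ and $j_{k+1}-j_k\ge\pi$. The terms of $\sum d_kF(j_k)$ with $j_k\notin\Omega$ therefore add up to $O(n^Ce^{-0.9n^{1/3}})\int_0^\infty F$. The same bound holds for the integral of $F$ outside $\Omega$, even if the endpoints of $\Omega$ are moved by $O(1)$.

Near $\Omega$ the gaps between zeros are bounded, by \eqref{phase}, and $F$ changes by a factor $1+O(n^{-1/3})$ across a gap. So \eqref{weights} gives, uniformly for $j_k\in\Omega$,
\[
(1-o(1))\int_{j_k}^{j_{k+1}}F\le d_kF(j_k)\le(1+o(1))\int_{j_{k-1}}^{j_k}F .
\]
Summing, we get $S\sim\W(T)$, and the indices with $j_k\in\Omega$ carry all but $o(S)$ of the sum. For these indices $\lambda_k/\lambda_l\to1$ uniformly, so \eqref{Sprime} gives $S'\sim S$. Since $\varepsilon\to0$, the result follows from \eqref{dec}.

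\emph{Step 3: the range $\tau\ge6/5$.} We have $1/(4\kappa^2T)=n/(2\tau)$ and $\frac1{2\tau}+\eta(\frac1{2\tau})=\Xi(\tau)$. By \eqref{debye}, locally uniformly in $\tau>0$,
\begin{equation}\label{Wsize}
\W(T)\asymp\kappa n^{1/2}e^{n\Xi(\tau)} .
\end{equation}
Note that $\Xi(6/5)=\frac32-\log5<0$. By Step 2, the numbers $\kappa TS$ and $\kappa T\W(T)$ are thus exponentially small in $n$ at $\tau=6/5$. Both decrease with $T$ for $\tau\ge6/5$; for the first one we use $2\lambda_1T\ge n\tau\ge1$. On the other hand, $D(T)\le T$ gives $\kappa T\K_0^2\ge1/(2n)$. Hence $S$ and $\W(T)$ are $o(\K_0^2)$ uniformly in this range, and \eqref{dec} ends the proof. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{explicit}, $s=(\rho-1)(2(\nu+3)(\nu+4))^{1/3}$. If $\rho<1$, Theorem \ref{T1}(4) gives $2\Psi\ge\frac43(1-\rho)^{3/2}\nu$, and $A/(2n\kappa)\ge\sqrt{2|s|}/(2n\kappa w)\ge\kappa$ for large $\nu$. Together with Theorem \ref{T2}(1), this proves (1). Part (2) follows from Theorem \ref{T1}(3) and $G(s)\sim s$ at $+\infty$, and it holds for $\K_0$ as well. Finally, $\tau=\rho+O(1/\nu)$, so \eqref{Wsize} gives $\W(T)\asymp\kappa\nu^{1/2}e^{\nu\Xi(\rho)}$. This dominates $\K_0^2$ if $1\le\rho\le\rho_*$, and is negligible if $\rho>\rho_*$. Theorem \ref{T2}(2) gives (3).
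\end{proof}

\appendix
\section{Bessel and Airy functions}
Let $n=\nu+1>1$ and $j_k=j_{n,k}$. From \cite[\S\S3.2, 3.31, 15.3]{Wa} we use $J_n'(j_k)=J_\nu(j_k)$, the bound $|J_\nu(x)|\le(x/2)^\nu/\Gamma(\nu+1)$ for $x\ge0$, and $j_1>n$. By \cite[\S\S15.41, 15.51]{Wa},
\begin{equation}\label{product}
J_n(x)=\frac{(x/2)^n}{\Gamma(n+1)}\prod\Big(1-\frac{x^2}{j_k^2}\Big),\qquad I_n(x)=\frac{(x/2)^n}{\Gamma(n+1)}\prod\Big(1+\frac{x^2}{j_k^2}\Big),
\end{equation}
\[
\sum j_k^{-2}=\frac1{4(n+1)},\qquad\sum j_k^{-6}=\frac1{32(n+1)^3(n+2)(n+3)} .
\]
These formulas give \eqref{explicit}.

Let $\theta$ be the continuous argument of $J_n+iY_n$ with $\theta(0^+)=-\pi/2$. Then $\theta(j_k)=(k-\frac12)\pi$ and $\theta'=2/(\pi x(J_n^2+Y_n^2))$, see \cite[\S10.18]{DLMF}. By \cite[\S13.74]{Wa}, $\theta'$ is increasing on $(0,\infty)$, and
\begin{equation}\label{phase}
\sqrt{1-n^2/x^2}\le\theta'(x)\le1,\qquad x>n .
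\end{equation}
Since $J_n'(j_k)^2=2\theta'(j_k)/(\pi j_k)$, the weights in \eqref{sigma} are $d_k=\pi/\theta'(j_k)$. With $j_0:=0$, it follows that
\begin{equation}\label{weights}
\pi\le j_{k+1}-j_k\le d_k\le j_k-j_{k-1},\qquad k\ge1 .
\end{equation}
As $n\to\infty$, uniformly in $y>0$, we have \cite[\S10.41(ii)]{DLMF}
\begin{equation}\label{debye}
I_n(ny)=\frac{e^{n\eta(y)}(1+O(1/n))}{\sqrt{2\pi n}\,(1+y^2)^{1/4}},\qquad\eta(y):=\sqrt{1+y^2}-\arsinh\frac1y .
\end{equation}
Weber's integral \cite[10.43.28]{DLMF} reads
\begin{equation}\label{weber}
\int_0^\infty xI_n(x)^2e^{-2tx^2}dx=\frac1{4t}\exp\Big(\frac1{4t}\Big)I_n\Big(\frac1{4t}\Big),\qquad t>0 .
\end{equation}

Let $\mathsf H_s$ be the operator on $L^2(0,\infty)$ with kernel $\Ai(s+x+y)$. Up to a translation, $\mathsf H_s^2$ is the Airy kernel operator on $(s,\infty)$. For every $s\in\R$ its norm is less than $1$, and $\big((I-\mathsf H_s^2)^{-1}\Ai(s+\cdot)\big)(0)=q(s)$, see \cite{TW}. By \cite[(2.18)]{BR}, where our $q$ is written $-u$,
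\[
G(s)=\big(s-2q'(s)+2q(s)^2\big)\exp\Big(-2\int_s^\infty q\Big).
\]
In particular $G$ is finite. Since $q$ and $q'$ decay exponentially at $+\infty$, we have $G(s)-s\to0$ there.

\end{document}
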